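# Byzantine-Resilient Heavy-Tailed Federated Learning with One Short Message per Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning on $m$ devices with $n$ samples each, when a fraction $\alpha<1/2$ of the devices is Byzantine and the $d$ gradient coordinates have only bounded $p$-th moments, $1<p\le2$. Each device may upload $B$ bits during the entire training run. In the model of Tao et al., and at their confidence level, we attain the minimax excess risk for convex and strongly convex problems with a single message of $\log_2\log_2m+O(1)$ bits per device, once $m\gtrsim d\log^2(mn)$. Against an adversary that cannot read unused samples of good devices, we determine the minimax risk as a function of $B$ and of the confidence, up to constants, under a similar condition on $m$. Neither result needs smoothness. We also give a guarantee for non-convex risks.

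## 1 Introduction

A learning system at the network edge faces three obstacles at once. Some devices are faulty or hostile, the data can have heavy tails, and the uplink is narrow.

Tao et al. [1] studied these obstacles together. They assume that each gradient coordinate has second moment at most $v$, and they allow an omniscient Byzantine set that changes between rounds. Write $N=mn$. For smooth strongly convex risks, their main theorem states an excess risk of
$$\widetilde O\big(d^2[\alpha^2/n+1/N]\big)$$
with probability $1-N^{-d}$. Every device uploads $d$ real numbers in every round. With a $\delta$-approximate compressor, their bound gains a term $d^2(1-\delta)/n$ that does not decay with $m$. This leaves a basic question open:

*What is the smallest error attainable with heavy-tailed data and Byzantine devices if each device may upload only $B$ bits in total?*

### 1.1 Main Contributions

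We describe the results for $\lambda$-strongly convex risks, $p=2$ and failure probability $\zeta$. The theorems also cover convex risks and all $p\in(1,2]$.

In the first part, we give an algorithm that uses each sample at most once. Against the omniscient dynamic adversary, with $\zeta=N^{-d}$, its excess risk is
$$O\left(\frac{vd}{\lambda}\Big[\frac\alpha n+\frac{d\log N}{N}\Big]\right).\tag{1}$$
If $m\gtrsim d\log^2N$, each device sends at most one message, which fits in one byte for every $m\le4^{126}$. The bound contains no smoothness constant and no compression floor.

Longer messages lower the error. Against an *online* adversary, which cannot read unused samples of good devices, a budget of $B$ bits gives
$$O\left(\frac{vd}{\lambda}\Big[\frac\alpha n+\frac{d/B+\log(1/\zeta)}{N}\Big]\right)\tag{2}$$
under the conditions of Corollary 1. The dependence on the dimension thus falls from $d^2$ to $d$ as $B$ grows to $d$. Up to logarithms, (2) also holds against the omniscient adversary when $\alpha B\le1$ and $B^2(\alpha m+\log(1/\zeta))\le d$.

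In the second part, we prove that (2) is optimal among all interactive algorithms with budget $B$, and that (1) is optimal even with unlimited communication. The term $\alpha/n$ cannot be replaced by the $\alpha^2/n$ stated in [1]. Section 4.1 explains why that statement fails.

### 1.2 Technical Challenges

The first difficulty is that a device speaks once, yet must contribute the statistical value of all its samples. We poll one random device per round. It runs a local stochastic proximal method from the server's point and reports a few signs of its displacement. The decrease of the distance to the optimum contains a negative squared-displacement term. This term absorbs the clipping bias and the quantization noise.

The second difficulty is that a single reply cannot be compared with other replies, so it cannot be filtered. Our code limits the expected effect of any Byzantine reply to that of an honest reply of maximal length. This suffices for every $\alpha<1/2$.

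The third difficulty is that an omniscient adversary can steer the server towards points where the unused data are misleading. We control this by counting the states it can reach. Short messages make that count small.

### 1.3 Related Work

Yin et al. [2] obtained rates with $\alpha^2/n$ under stronger tail assumptions. Zhu et al. [3] obtained squared gradient error $\widetilde O(\sigma^2[\alpha/n+d/N])$ for smooth losses with gradient covariance at most $\sigma^2I$, and showed that $\alpha/n$ is necessary. Gao et al. [4] removed smoothness of the individual losses in the centralized problem. In our model $\sigma^2$ can equal $vd$, so these results give the order (1) using uncompressed gradients. Bound (2) improves their $d^2/N$ term by a factor $B$. Their bounds can be smaller under the extra assumption $\sigma^2\ll vd$.

Byzantine optimization with fresh samples and a fixed faulty set is studied in [5, 6]. Compressed Byzantine methods [7–10] shorten the messages of each round. We know of no earlier minimax result for Byzantine learning under a total bit budget.

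Without faults, Acharya et al. [11] identify the factor $d/B$ when each bounded stochastic gradient is quantized to $B$ bits, which corresponds to $n=1$. Salgia et al. [12] use $\widetilde O(d^2)$ bits per client for convex risks. They state a matching lower bound in a model that permits different client distributions. In our model, Theorem 2 needs only $d+O(\log\log m)$ bits once $m$ is polylogarithmically large. Quantized mean estimation with heavy tails or corruption is treated in [13, 14], and sharp centralized heavy-tailed rates appear in [15].

We borrow several ideas:

- The phases combine recursive regularization [16] with localization [17, 18].
- Clipping around the server's state follows [6, 10], and our normalized step is the stochastic geometric-median step [19].
- Signs of a randomly rotated vector are a standard code [20].
- We round iterates to a grid as in [4], count short descriptions as in adaptive data analysis [21], and use an exponential-moment recursion in the style of [22].
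- The lower bounds use rare spikes [23], the mixture argument of [2, 3], and a counting argument as in [24].

### 1.4 Road Map

Section 2 defines the model. Section 3 presents and analyses the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Problem Setup and Preliminaries

### 2.1 Edge Federated Learning Problem

Each device holds $n$ independent samples from an unknown distribution $\mathcal D$. The server seeks a minimizer $w^*$ of $R(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)$ over $\mathcal W\subset\mathbb R^d$. Devices communicate only with the server, which prescribes who speaks and the length of each message. An algorithm has *budget $B$* if no device is asked for more than $B$ bits in total. As in [1], the downlink is not compressed.

At the start of round $t$, the adversary picks a set $\mathcal B_t$ of at most $\alpha m$ devices. The coins of round $t$ are then drawn. The adversary sees these coins and all honest computations, and chooses the messages of $\mathcal B_t$ arbitrarily. It cannot alter stored data.

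Let $\mathcal F_t$ be generated by $\mathcal B_t$, all earlier coins, messages and used samples, and everything else the adversary knows when it picks $\mathcal B_t$. We consider two adversaries.

- **Omniscient:** $\mathcal F_t$ contains all $N$ samples.
- **Online:** given $\mathcal F_t$, the unused samples of devices outside $\mathcal B_t$ are i.i.d. from $\mathcal D$. This covers a fixed Byzantine set that knows its own data, and a changing set when data arrive as a stream.

The main algorithm of [1] is deterministic, so the timing of coins does not arise there. Remark 1 treats an adversary that picks $\mathcal B_t$ after seeing the round's broadcast.

### 2.2 Preliminaries

Norms are Euclidean, $\Pi$ denotes projection, and $\log$ is the natural logarithm. We assume $N\ge4$, $\zeta\le1/4$, and $2\alpha\le1-\gamma$ for some $\gamma\in(0,1]$. The symbol $C_\gamma$ denotes constants that depend only on $\gamma$. The problem parameters are known to the algorithm.

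**Assumption 1.** $\mathcal W$ is closed and convex, with diameter at most $\Delta$.

**Assumption 2.** For some $p\in(1,2]$ and all $w\in\mathcal W$ and $k\in[d]$, we have $\mathbb E\nabla\ell(w,z)=\nabla R(w)$ and $\mathbb E|\nabla_k\ell(w,z)|^p\le v^{p/2}$.

For $p=2$ these are Assumptions 1 and 4 of [1]. They make $R$ Lipschitz with constant $G_0=\sqrt{vd}$. We call $R$ $\lambda$-strongly convex if
$$R(w')\ge R(w)+\langle\nabla R(w),w'-w\rangle+\tfrac\lambda2\|w'-w\|^2\qquad(w,w'\in\mathcal W).$$
The case $\lambda=0$ is convexity. Here $\nabla R$ may be a subgradient, and the individual losses need not be convex.

## 3 Byzantine-Resilient Heavy-Tailed Learning with Short Messages

### 3.1 Algorithm Design

**The code.** Fix an integer $b\in[1,d]$. Let
$$\mathcal L=\{0\}\cup\{2^{-i}:0\le i\le\lceil\log_4m\rceil\},\qquad b_0=\lceil\log_2|\mathcal L|\rceil .$$
The server draws a uniformly random orthonormal frame $e_1,\dots,e_b$. To encode a vector $x$ with $\|x\|\le1$, a device rounds $\|x\|$ at random to a neighbouring level $s\in\mathcal L$ with $\mathbb Es=\|x\|$. It sends $s$ and the signs $\sigma_i=\operatorname{sign}\langle e_i,x\rangle$, using $b+b_0$ bits. The server decodes
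$$q=\frac{s}{b\kappa}\sum_{i=1}^b\sigma_ie_i,\tag{3}$$
where $\kappa$ is the mean absolute value of one coordinate of $e_1$. A missing or malformed reply is read as $s=0$.

**Three regimes.** Put $H=d/b+\log(1/\zeta)$ and define $\Lambda$ as follows.

| Regime | Adversary | Condition on $b$ | $\Lambda$ |
|---|---|---|---|
| (a) | online | none | $0$ |
| (b) | omniscient | none | $d\log N$ |
| (c) | omniscient | $\alpha b\le1$ and $b^2(\alpha m+\log(1/\zeta))\le d$ | $H\log^3N$ |

The error will be governed by
$$\vartheta=\frac\alpha n+\frac{H+\Lambda}{N}.\tag{4}$$

**Parameters.** We fix a small constant $\beta>0$ and then a large constant $A\ge2\cdot10^4$, both depending only on $\gamma$. Let $w_0\in\mathcal W$ and $\theta=A^2\vartheta$. If $\theta>1$, the algorithm returns $w_0$. Otherwise put
$$\mathcal E=G_0\theta^{1-1/p},\qquad J=\lceil\log_2(G_0/\mathcal E)\rceil .$$

- If $\lambda>0$, set $j_0=-J$, $\mu_0=\lambda$ and $r_0=A\mathcal E/\lambda$.
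- If $\lambda=0$, set $j_0=0$, $r_0=\Delta$ and $\mu_0=A\mathcal E/\Delta$.

Let $\mu_{j_0-1}=\lambda$. For $j\ge j_0$ define
$$\begin{aligned}
&r_j=2^{-j}r_0,\qquad \mu_j=3^{\max(j,0)}\mu_0,\qquad\theta_j=2^{|j|}\theta,\\
&n_j=\min\{\lceil n/2\rceil,\lceil A/\theta_j\rceil\},\qquad h_j=1-(1+\theta_j)^{-n_j},\\
&H_j=200\big(H+2\log(|j|+2)\big),\qquad\rho_j=\beta/H_j,\qquad M_j=\lceil6/(\gamma\rho_jh_j)\rceil .
\end{aligned}$$
Phase $j$ searches a ball of radius $r_j$ for the minimizer of a $\mu_j$-strongly convex function. It has $M_j$ rounds, each using $n_j$ samples. Finally, put
$$T=\sum_{j=j_0}^JM_j,\qquad K=\lceil4T/(\gamma m)\rceil,\qquad\xi=r_0/N^2 .$$

A device is *available* if it has been polled fewer than $K$ times and has at least $\lceil n/2\rceil$ unused samples. The *pool* of a round in phase $j$ consists of $\lfloor\lceil n/2\rceil/n_j\rfloor$ disjoint blocks of $n_j$ unused samples from each available device, taken in index order.

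**Algorithm 1.** Set $c_{j_0}=w_0$. For $j=j_0,\dots,J$, put $w=c_j$ and
$$\psi_j(\cdot)=\sum_{i=j_0}^j\frac{\mu_i-\mu_{i-1}}2\|\cdot-c_i\|^2,$$
and repeat the following round $M_j$ times.

1. The server draws a uniform block from the pool and marks it used. It sends $j$, $w$, $\psi_j$ and an independent frame to the block's owner.
2. The device starts at $y=\Pi_{\mathcal W}w$. For each sample $z$ in the block, it clips each coordinate of $\nabla\ell(y,z)$ to magnitude $\sqrt v\,\theta^{-1/p}$, calls the result $g$, and updates
$$y\leftarrow\arg\min_{y'\in\mathcal W}\Big\{\langle g,y'\rangle+\psi_j(y')+\frac{\lambda+\mu_j/\theta_j}{2}\|y'-y\|^2\Big\}.\tag{5}$$
3. The device forms $\tilde x=(y-w)/(3r_j)$ and sends the code of
$$x=\begin{cases}\tilde x/\max(1,\|\tilde x\|)&\text{if }\alpha\le10^{-4},\\ \tilde x/\|\tilde x\|&\text{if }\alpha>10^{-4},\end{cases}$$
with $0/0=0$.
4. The server decodes $q$ and projects $w+3r_j\rho_jq$ onto the ball of radius $r_j$ about $c_j$. The new $w$ is a nearest point of the grid $w_0+(\xi/\sqrt d)\mathbb Z^d$ to this projection.

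At the end of phase $j$, set $c_{j+1}=w$. The output is $\hat w=\Pi_{\mathcal W}c_{J+1}$.

Each update (5) costs one gradient and one projection onto $\mathcal W$.

### 3.2 Theoretical Results

Let $u_j$ minimize the $\mu_j$-strongly convex function $F_j=R+\psi_j$ on $\mathcal W$. Put $F_{j_0-1}=R$ and $u_{j_0-1}=w^*$. The key fact is that every phase halves the search radius.

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $R$ be $\lambda$-strongly convex with $\lambda\ge0$, and let $\theta\le1$. In each regime, with probability at least $1-\zeta$,*
$$\|c_{j+1}-u_j\|\le r_{j+1}\quad\text{for all }j_0-1\le j\le J .$$

**Strongly convex population risks.**

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $R$ be $\lambda$-strongly convex with $\lambda>0$. In each regime, with probability at least $1-\zeta$,*
$$R(\hat w)-R(w^*)\le C_\gamma\frac{vd}{\lambda}\,\vartheta^{2-2/p}.$$
*Each device sends at most*
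$$K\le\left\lceil\frac12+C_\gamma\frac{H\log(2n)+\log^2N}{m}\right\rceil\tag{6}$$
*messages of $b+b_0$ bits. In particular, it sends at most one if $m\ge2C_\gamma(H\log(2n)+\log^2N)$.*

Regime (b) with $b=1$, $p=2$ and $\zeta=N^{-d}$ gives (1).

**General convex population risks.**

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $R$ be convex. In each regime, (6) holds, and with probability at least $1-\zeta$,*
$$R(\hat w)-R(w^*)\le C_\gamma\,\Delta\sqrt{vd}\;\vartheta^{1-1/p}.$$

**Non-convex population risks.** As in [1], this case needs smoothness and a large enough domain.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $R$ be $L_R$-smooth, and let $S\ge1$ be an integer. Suppose that $\mathcal W$ contains the cube with centre $w_0$ and half-side $S\sqrt v/L_R$. Put $H'=d\log(SN)+\log(1/\zeta)$. Against an omniscient adversary, $S$ runs of Algorithm 1 with $b=1$ produce points $o_t$ such that, with probability at least $1-\zeta$,*
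$$\frac1S\sum_{t=0}^{S-1}\|\nabla R(o_t)\|^2\le\frac{2L_R(R(w_0)-R(w^*))}{S}+C_\gamma vd\Big(\frac\alpha n+\frac{H'}N\Big)^{2-2/p}.$$
*Each run satisfies (6) with $H'$ in place of $H$.*

### 3.3 Analysis of Algorithm 1

**Notation.** Assume $\theta\le1$. Constants $C$ may depend on $\gamma$ and $\beta$, but never on $A$. We use $\theta\ge A^2/N$ and $2^J\le2/\theta$ throughout. Put $\alpha'=\alpha/(1-\gamma/2)$, so that $\alpha'\le2\alpha$ and $1-2\alpha'\ge\gamma/2$.

The *state* of a round in phase $j$ is the pair $(w,\psi_j)$, with $\psi_j$ taken up to an additive constant. It determines
$$a=\frac{u_j-w}{3r_j},\qquad X=\|a\|^2,$$
and the map from a block to $(\tilde x,x)$. We write $\mathbb E_{\mathcal D}$ for expectation over a fresh block with the state fixed.

In the actual round, $(x,s,q)$ denotes the honest reply and $(s',q')$ the reply received. Let $\chi$ indicate that the polled device is Byzantine. If $\chi=1$, the honest reply is defined for the analysis only. We compute it from the stored block in regimes (b) and (c), and from an independent fresh block in regime (a).

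#### 3.3.1 Proof of Lemma 1

We need five auxiliary lemmas. The first shows that the schedule is feasible.

**Lemma 2.** *For large $A$, we have $T\le N$ and*
$$T\le\gamma m/8+C\big(H\log(2n)+\log^2N\big).$$
*At least $(1-\gamma/2)m$ devices are available in every round. Hence (6) holds and $\mathbb P(\chi=1\mid\mathcal F_t)\le\alpha'$.*

*Proof.* Bernoulli's inequality gives $1-h_j\le1/(1+n_j\theta_j)$. Also $n_j\theta_j\ge\min(n\theta_j/2,A)$ and $\theta_j\le2$. Therefore
$$\frac1{h_j}\le2+\frac2{n\theta_j},\qquad\frac{n_j}{h_j}\le n_j+\frac1{\theta_j}\le\frac{2A}{\theta_j}.\tag{7}$$
We have $M_j\le CH_j/h_j$, $J\le1+\log_2N$ and $J\le1+\log_2n+1/(n\theta)$. Summing over $j$ gives
$$T\le C\Big(\frac H{n\theta}+H\log(2n)+\log^2N\Big).$$
Since $H/(n\theta)\le m/A^2$, the stated bound on $T$ follows.

By (7), the number of samples used is at most $CAH/\theta\le CN/A\le\gamma N/8$. In particular $T\le N$. A device that lacks samples has used more than $n/2$ of them, so there are at most $\gamma m/4$ such devices. At most $T/K\le\gamma m/4$ devices are polled $K$ times. Finally, the polled device is uniform among the available ones. ∎

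**Lemma 3 (local progress).** *For every state of phase $j$,*
$$\mathbb E_{\mathcal D}\|\tilde x-a\|^2\le(1-h_j)X+2h_j/A^2 .$$

*Proof.* Consider one update $y\to y^+$, conditionally on $y$. Clipping a coordinate at level $M$ causes bias at most $v^{p/2}M^{1-p}$ and leaves second moment at most $v^{p/2}M^{2-p}$. With $\bar g=\mathbb Eg$ and $G=\mathcal E/\sqrt\theta$, this gives
$$\|\bar g-\nabla R(y)\|\le\mathcal E,\qquad\mathbb E\|g\|^2\le G^2,\qquad\mathcal E\le G_0\le G .$$
Write $u=u_j$, $\mu=\mu_j$, $\tau=\mu/\theta_j$ and $D=\|y^+-y\|$. The objective in (5) is $(\mu+\tau)$-strongly convex. Comparing its values at $y^+$ and $u$ yields
$$\tfrac{\mu+\tau}2\|y^+-u\|^2\le\langle g,u-y\rangle+\|g\|D+\psi_j(u)-\psi_j(y^+)+\tfrac{\lambda+\tau}2\|y-u\|^2-\tfrac\tau2D^2 .$$
Strong convexity, Lipschitz continuity and the bias bound give
$$\langle\bar g,u-y\rangle\le R(u)-R(y^+)-\tfrac\lambda2\|y-u\|^2+2GD+\mathcal E\|y^+-u\| .$$
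Since $F_j(u)-F_j(y^+)\le-\frac\mu2\|y^+-u\|^2$, we obtain
$$\begin{aligned}\tfrac{\mu+\tau}2\|y^+-u\|^2\le{}&\tfrac\tau2\|y-u\|^2+\langle g-\bar g,u-y\rangle\\&+\big[(\|g\|+2G)D-\tfrac\tau2D^2\big]+\big[\mathcal E\|y^+-u\|-\tfrac\mu2\|y^+-u\|^2\big].\end{aligned}$$
The brackets are at most $(\|g\|+2G)^2/(2\tau)$ and $\mathcal E^2/(2\mu)$. Taking expectations,
$$\mathbb E\|y^+-u\|^2\le\frac{\|y-u\|^2}{1+\theta_j}+\frac{\theta_j}{1+\theta_j}\cdot\frac{9G^2\theta_j+\mathcal E^2}{\mu^2}.$$
The schedule satisfies $(\mu_jr_j)^2\ge2^{|j|}A^2\mathcal E^2$, so the last fraction is at most $10r_j^2/A^2$. Iterate $n_j$ times, use $\|\Pi_{\mathcal W}w-u\|\le\|w-u\|$, and divide by $9r_j^2$. ∎

Let $\hat a=a/\|a\|$, or any unit vector if $a=0$. Define
$$Z=\frac1{b\kappa}\sum_{i=1}^b|\langle e_i,\hat a\rangle|,\qquad U(Z)=1+\tfrac12(Z+1)^2e^{Z+1}.$$

**Lemma 4 (the code).** *An honest reply satisfies $\mathbb E[q\mid x]=x$ and $\mathbb E[s^2\mid x]\le2\|x\|^2+1/m$. Every reply satisfies*
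$$\|q'\|^2\le2(d/b)s'^2,\qquad|\langle a,q'\rangle|\le s'\|a\|Z .$$
*Moreover $\mathbb EZ=1$ and $\mathbb EU(Z)\le C_0$ for an absolute constant $C_0$.*

*Proof.* Rotational symmetry gives $\mathbb E[\sigma_ie_i]=\kappa x/\|x\|$ for $x\ne0$, so the code is unbiased. If $\|x\|$ is at least the smallest positive level, then $s\le2\|x\|$, and so $\mathbb Es^2\le2\|x\|^2$. Otherwise $s^2\le1/m$.

Write a standard Gaussian vector as $\eta=\|\eta\|e_1$, with independent factors. Then $\kappa\,\mathbb E\|\eta\|=\sqrt{2/\pi}$, so $\kappa^2\ge2/(\pi d)$. The bounds on $q'$ now follow from (3), and $\mathbb EZ=1$ is immediate.

Finally, $|\langle e_1,\hat a\rangle|/\kappa$ is the conditional expectation of $\sqrt{\pi/2}\,|\langle\eta,\hat a\rangle|$ given $e_1$. As $U$ is convex on $[0,\infty)$, two applications of Jensen's inequality give $\mathbb EU(Z)\le\mathbb EU(\sqrt{\pi/2}\,|\eta_1|)=:C_0<\infty$. ∎

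From now on, assume $(2C_0+4)\beta\le1/4$. Put $\phi=\langle a,x\rangle-2C_0\beta\|x\|^2$. Call round $t$ *typical* if either $\|a\|>1$ or
$$\mathbb E[\phi\mid\mathcal F_t]\ge\mathbb E_{\mathcal D}\phi-4\beta\,\mathbb E_{\mathcal D}\|x\|^2-\beta h_j .\tag{8}$$
This event is $\mathcal F_t$-measurable.

**Lemma 5 (no overfitting).** *For large $A$, all rounds are typical with probability at least $1-\zeta/2$.*

*Proof.* In regime (a), $\mathbb E[\phi\mid\mathcal F_t]=\mathbb E_{\mathcal D}\phi$, so every round is typical. In regimes (b) and (c), the left side of (8) is the average of $\phi$ over the $P$ blocks of the pool. Lemma 2 gives $P\ge N/(8n_j)$. By (7),
$$h_jP\ge A(H+\Lambda)/16.\tag{9}$$

Let $\mathcal H_t$ be generated by the algorithm's coins and the samples used before round $t$. The polling schedule depends only on the coins. Hence, given $\mathcal H_t$, the blocks in the pool are independent with law $\mathcal D^{n_j}$.

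Fix an $\mathcal H_t$-measurable state with $\|a\|\le1$. Then $|\phi|\le2\|x\|\le2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbb E_{\mathcal D}e^{-\beta\phi}\le\exp\big(-\beta\mathbb E_{\mathcal D}\phi+4\beta^2\mathbb E_{\mathcal D}\|x\|^2\big).$$
By Markov's inequality, the pool average for this state violates (8) with probability at most $e^{-\beta^2h_jP}$.

We construct $\mathcal H_t$-measurable sets $\mathcal S_t$ with $\log|\mathcal S_t|\le C\Lambda$ that contain the actual states of all rounds with probability at least $1-\zeta/4$. This suffices: by (9) and $\log T\le\log N\le\Lambda$, a union bound over rounds and candidate states costs at most $\zeta/4$ for large $A$.

*Regime (b).* Since $\xi\le r_j$, all iterates lie within $4r_{j_0}\le Nr_0$ of $w_0$. The function $\psi_j$ is determined, up to a constant, by
$$\sum_{i\le j}\frac{\mu_i-\mu_{i-1}}{\mu_0}(c_i-w_0).$$
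The coefficients are nonnegative integers with sum at most $3^J\le N^2$. So a state is specified by two points of $(\xi/\sqrt d)\mathbb Z^d$ of norm at most $N^3r_0=N^5\xi$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and a volume comparison gives at most $(7N^5)^{2d}$ states.

*Regime (c).* Lemma 2 gives $\mathbb E\exp(\sum_t\chi_t)\le e^{4\alpha T}$. Thus, with probability at least $1-\zeta/4$, at most $k=4\alpha T+\log(4/\zeta)$ polls reach Byzantine devices.

Take any list of at most $k$ pairs (round, reply). Replay the first $t-1$ rounds with these replies substituted and with honest replies elsewhere. Let $\mathcal S_t$ be the set of resulting states. It is $\mathcal H_t$-measurable, and
$$\log|\mathcal S_t|\le k\log(1+N2^{b+b_0})\le Ckb\log N .$$
Lemma 2 and the conditions on $b$ give
$$kb\le Cb\big(\alpha m+\log(1/\zeta)\big)+C\alpha bH\log^2N\le CH\log^2N .$$
Hence $\log|\mathcal S_t|\le C\Lambda$. ∎

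**Lemma 6 (drift under attack).** *Put $Y=\langle a,q'\rangle-\beta s'^2$. Let $\delta_j=h_j/2$ if $\alpha\le10^{-4}$, and $\delta_j=\gamma/2$ otherwise. For small $\beta$ and large $A$, every typical round with $\|a\|\le1$ satisfies*
$$\mathbb E[e^{-\beta Y}\mid\mathcal F_t]\le\exp\big(-\beta\delta_j(X-0.01)\big).$$

*Proof.* Write $h=h_j$. Lemma 4 gives $|Y|\le s'(Z+1)$. Using $e^y\le1+y+\frac12y^2e^{|y|}$, we get
$$e^{-\beta Y}\le1-\beta\langle a,q'\rangle+\beta^2s'^2U(Z).$$
Whatever the adversary sends,
$$\langle a,q'\rangle\ge\langle a,q\rangle-2\chi\|a\|Z,\qquad s'^2\le s^2+\chi .$$
Given $\mathcal F_t$, the pair $(x,s)$ is independent of the frame. Given $\mathcal F_t$ and the frame, $\chi=1$ has probability at most $\alpha'$. Lemma 4 and (8) therefore give $\mathbb E[e^{-\beta Y}\mid\mathcal F_t]\le1-\beta V$, where
$$V=\mathbb E_{\mathcal D}\big[\langle a,x\rangle-(2C_0+4)\beta\|x\|^2\big]-\beta h-2\alpha'\|a\|-C_0\beta(\alpha'+1/m).$$
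It remains to show $V\ge\delta_j(X-0.01)$. We use $n\theta\ge A^2(\alpha+1/m)$.

*Case $\alpha\le10^{-4}$.* Here $\|x\|\le\|\tilde x\|$ and $\|x-\tilde x\|=(\|\tilde x\|-1)_+\le\|\tilde x\|^2/4$. Hence
$$\langle a,x\rangle-\tfrac14\|x\|^2\ge\langle a,\tilde x\rangle-\tfrac12\|\tilde x\|^2=\tfrac12\big(X-\|\tilde x-a\|^2\big).$$
Also
$$h\ge\tfrac12\min(1,n_j\theta_j)\ge\tfrac12\min\big(1,10^4(\alpha+1/m)\big).$$
So $\alpha\le2\cdot10^{-4}h$ and $\alpha'+1/m\le3h$. Lemma 3 now gives
$$V\ge\tfrac h2\big(X-2/A^2-0.0016-(2+6C_0)\beta\big)\ge\tfrac h2(X-0.01).$$

*Case $\alpha>10^{-4}$.* Here $n_j\theta_j\ge A$, so $1-h\le1/A$. Lemma 3 gives $\mathbb E_{\mathcal D}\|\tilde x-a\|^2\le2/A$. Moreover,
$$\langle a,x\rangle\ge\|\tilde x\|-\|\tilde x-a\|\ge\|a\|-2\|\tilde x-a\| .$$
Since $\|a\|\ge X$, we conclude that
$$V\ge(1-2\alpha')\|a\|-2\sqrt{2/A}-(4C_0+5)\beta\ge\tfrac\gamma2(X-0.01).\qquad∎$$

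*Proof of Lemma 1.* Let $\mathcal A_j$ be the event $\|c_j-u_{j-1}\|\le r_j$. The event $\mathcal A_{j_0}$ is certain. For $\lambda=0$ this is Assumption 1. For $\lambda>0$ it follows from $\|w_0-w^*\|\le2G_0/\lambda\le r_{-J}$.

On $\mathcal A_j$ we also have $\|c_j-u_j\|\le r_j$. Indeed, if $\mu_j=\mu_{j-1}$ then $u_j=u_{j-1}$. Otherwise, adding $F_j(u_j)\le F_j(u_{j-1})$ and $F_{j-1}(u_{j-1})\le F_{j-1}(u_j)$ gives $\|u_j-c_j\|\le\|u_{j-1}-c_j\|$.

So on $\mathcal A_j$ the server projects onto a ball containing $u_j$, and $\|a\|\le1$ throughout phase $j$. Rounding increases $X$ by at most $(4r_j\xi+\xi^2)/(9r_j^2)\le\xi/r_j$. By Lemma 4 and $\rho_jd/b\le\beta$, the next value of $X$ satisfies
$$X^+\le\|a-\rho_jq'\|^2+\xi/r_j\le X-2\rho_jY+\xi/r_j .$$
Put $\epsilon=2\rho_j\delta_j\le1$. Then $\epsilon M_j\ge6$, so $\epsilon\ge6/N$ and $\xi/r_j\le2/(A^2N)\le0.005\epsilon$. On $\mathcal A_j$, in a typical round, Lemma 6 gives
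$$\mathbb E[e^{H_jX^+/2}\mid\mathcal F_t]\le\exp\Big(\frac{H_j}2\big[(1-\epsilon)X+0.015\epsilon\big]\Big).\tag{10}$$

Let $X_i$ be the value of $X$ after $i$ rounds of the phase. Let $I_i$ indicate that $\mathcal A_j$ holds and that these $i$ rounds are typical. Put $\Phi_i=\mathbb E[I_ie^{H_jX_i/2}]$. By (10), $I_{i+1}\le I_i$ and Jensen's inequality,
$$\Phi_{i+1}\le e^{0.015\epsilon H_j/2}\,\Phi_i^{1-\epsilon}.$$
Since $\Phi_0\le e^{H_j/2}$, we obtain $\Phi_{M_j}\le\exp\big((e^{-6}+0.015)H_j/2\big)$.

The event $\mathcal A_{j+1}$ is exactly $\{X_{M_j}\le1/36\}$. Markov's inequality yields
$$\mathbb P(I_{M_j}=1\text{ and }\mathcal A_{j+1}\text{ fails})\le e^{-H_j/200}\le\frac{\zeta}{e(|j|+2)^2}.$$
These bounds sum to less than $\zeta/2$ over $j\in\mathbb Z$. Lemma 5 completes the proof. ∎

#### 3.3.2 Proof of Theorems 1 and 2

If $\theta>1$, the excess risk of $w_0$ is at most $G_0^2/(2\lambda)$ or $G_0\Delta$, respectively. Both bounds have the required form.

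Otherwise, work on the event of Lemma 1. For each phase,
$$F_j(u_j)\le F_j(u_{j-1})\le F_{j-1}(u_{j-1})+\tfrac12(\mu_j-\mu_{j-1})r_j^2 .$$
The last term vanishes for $j<0$, and is at most $\frac12(3/4)^j\mu_0r_0^2$ for $j\ge0$. Hence $R(u_J)\le F_J(u_J)\le R(w^*)+2A\mathcal Er_0$. Lipschitz continuity gives
$$R(\hat w)-R(w^*)\le2A\mathcal Er_0+G_0r_{J+1}\le(2A+1)\mathcal Er_0 .$$
Substitute $r_0=A\mathcal E/\lambda$ or $r_0=\Delta$, and use $\mathcal E\le AG_0\vartheta^{1-1/p}$. Lemma 2 gives (6). ∎

**Remark 1.** Suppose an omniscient adversary may choose $\mathcal B_t$ after seeing the round's broadcast and the honest replies. Let every available device reply, each using a uniformly random block from its share of the pool. Only then does the server draw the device whose reply it uses, and only that draw counts as a poll. The two facts about $(x,s)$ and $\chi$ used in Lemma 6 remain true, and Lemma 5 is unchanged. The error bounds therefore persist, at a cost of at most $T$ messages of $b+b_0$ bits per device.

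#### 3.3.3 Proof of Theorem 3

Start at $o_0=w_0$. Given $o_t$, consider the loss
$$\tilde\ell(w,z)=\langle\nabla\ell(o_t,z),w-o_t\rangle+\tfrac{L_R}2\|w-o_t\|^2$$
on the cube $\|w-o_t\|_\infty\le\sqrt v/L_R$. It satisfies Assumption 2 with $4v$ in place of $v$. Its risk is $L_R$-strongly convex, with minimum $-\|\nabla R(o_t)\|^2/(2L_R)$.

Run Algorithm 1 on this loss in regime (b), with $b=1$, all samples reset to unused, and failure probability
$$\zeta'=\frac{\zeta}{S(2SN+1)^d}.$$
Round its output to the grid $w_0+\frac{\sqrt v}{L_RN}\mathbb Z^d$ to obtain $o_{t+1}$, which stays in the same cube. Each $o_t$ then has at most $(2SN+1)^d$ possible values.

Fix $t$ and one such value $o$. An omniscient adversary facing the problem with fixed centre $o$ can simulate the first $t$ runs, and imitate the actual adversary if the simulation reaches $o$. By Theorem 1, the probability that $o_t=o$ and the next run fails is at most $\zeta'$. So all runs succeed with probability at least $1-\zeta$.

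Rounding changes $R$ by at most $vd/(L_RN)$. Smoothness then gives
$$R(o_{t+1})\le R(o_t)-\frac{\|\nabla R(o_t)\|^2}{2L_R}+C_\gamma\frac{vd}{L_R}\Big(\frac\alpha n+\frac{H'}N\Big)^{2-2/p}.$$
Summing over $t$ proves the theorem. ∎

## 4 Lower Bounds under a Total Bit Budget

### 4.1 Theoretical Results

For a budget $B\in\{1,2,\dots\}\cup\{\infty\}$, define
$$\vartheta_*=\min\Big\{1,\ \frac\alpha n+\frac{d/B+\log(1/\zeta)}N\Big\}.$$

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix any randomized interactive algorithm with budget $B$. For each $\lambda>0$, some $\lambda$-strongly convex instance satisfying Assumptions 1 and 2 forces*
$$R(\hat w)-R(w^*)\ge c\,\frac{vd}\lambda\Big(\vartheta_*^{2-2/p}+4^{-mB/d}\Big)$$
*with probability greater than $\zeta$. For each $\Delta>0$, some convex instance of diameter $\Delta$ likewise forces*
$$R(\hat w)-R(w^*)\ge c\,\Delta\sqrt{vd}\,\Big(\vartheta_*^{1-1/p}+4^{-mB/d}\Big).$$
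*The losses are quadratic. The adversary fixes its set in advance and reads no data.*

**Corollary 1 (minimax rates).** *Suppose that $B\ge2b_0$ and*
$$m\ge C_\gamma\big[(d/B+\log(1/\zeta))\log(2n)+\log^2N\big].$$
*Against online adversaries, the minimax excess risks at confidence $1-\zeta$ and budget $B$ are*
$$\Theta\Big(\frac{vd}\lambda\vartheta_*^{2-2/p}\Big)\quad\text{and}\quad\Theta\Big(\Delta\sqrt{vd}\,\vartheta_*^{1-1/p}\Big)$$
*for strongly convex and convex risks, with constants depending only on $\gamma$. Against omniscient adversaries, the same rates hold if $\zeta\le N^{-d}$. They hold up to a factor $\log^3N$ if $\alpha B\le1$ and $B^2(\alpha m+\log(1/\zeta))\le d$.*

*Proof.* Take $b=\min(d,B-b_0)$, so that $d/b\le1+2d/B$ and $K=1$. Apply Theorems 1, 2 and 4. ∎

The term $4^{-mB/d}$ shows that, for fixed $p$, a condition of the form $mB\gtrsim d\log n$ is needed for the error to decay polynomially in $n$.

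**The rate stated in [1].** Take $p=2$, $d=v=\lambda=1$, $n=m$ and $\alpha=m^{-1/2}$. After enough iterations, Theorem 1 of [1] would give excess risk $O(m^{-2}\log m)$. Theorem 4 forces $cm^{-3/2}$ on an instance that meets all the hypotheses of that theorem. So the stated rate cannot hold in general.

The gap is in Lemma 3 of [1]. It applies a deviation bound for about $mn$ samples to an estimator whose truncation scale was set for $n$ samples. The truncation bias is common to all devices and does not average out.

### 4.2 Proof of Theorem 4

Let $\ell(w,z)=\frac\lambda2\|w\|^2-\langle w,z\rangle$ on the centred cube $\mathcal W$ of half-side $s_0=\sqrt v/(2\lambda)$. For $\sigma\in\{\pm1\}^d$ and $\nu\in(0,1]$, let
$$z=\begin{cases}\frac12\sqrt v\,\nu^{-1/p}\sigma&\text{with probability }\nu,\\0&\text{otherwise.}\end{cases}$$
Assumption 2 holds by Minkowski's inequality. The minimizer is $s\sigma$ with $s=s_0\nu^{1-1/p}$, and the excess risk is $\frac\lambda2\|\hat w-s\sigma\|^2$.

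Say that the algorithm *fails* if the signs of $\hat w$ differ from $\sigma$ in at least $d/4$ coordinates. Failure costs at least
$$\frac{vd}{32\lambda}\nu^{2-2/p}.\tag{11}$$
No output succeeds for both $\sigma$ and $-\sigma$. We force failure with three choices of $\nu$, omitting any that equals zero.

*Byzantine devices.* Let $\nu=\alpha/(8n)$. A local dataset has law $(1-\omega)P_0+\omega P_\sigma$, where $P_0$ is the law of the all-zero dataset and $\omega=1-(1-\nu)^n\le\alpha/8$. The adversary takes each device independently with probability $\omega/(1+\omega)$, and runs it honestly on a fake dataset drawn from $P_{-\sigma}$. Each device then acts on data with law
$$\frac{(1-\omega)P_0+\omega P_\sigma+\omega P_{-\sigma}}{1+\omega}.$$
This law is the same for $\sigma$ and $-\sigma$, so one of them causes failure with probability at least $1/2$. If more than $\alpha m$ devices are selected, the adversary abstains. By Markov's inequality this has probability at most $1/8$. The failure probability is therefore at least $3/8>\zeta$.

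*Confidence.* Let $\nu=\min\{1/2,\log(1/\zeta)/(8N)\}$, with no Byzantine devices. All samples vanish with probability at least $e^{-2\nu N}\ge\zeta^{1/4}$. One of $\pm\sigma$ therefore causes failure with probability at least $\zeta^{1/4}/2>\zeta$.

*Bits.* Suppose $d\ge16$, and let $\nu=\min\{1,d/(128BN)\}$. Draw $\sigma$ uniformly, with no Byzantine devices. With probability at least $7/8$, at most $8\nu N$ devices hold a nonzero sample.

Condition on the positions of the nonzero samples and on all coins, which are independent of $\sigma$. The output is then determined by the bits of those devices, because every other reply is a function of the history. So the output takes at most $2^{8\nu NB}\le2^{d/16}$ values. By Hoeffding's inequality, each value succeeds for at most a fraction $e^{-d/8}$ of the sign vectors. The failure probability is at least $\frac78(1-e^{-d/16})>\frac12$, and some fixed $\sigma$ attains this.

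If $d<16$, then $d/B\le12\log(1/\zeta)$, so the confidence case covers this term. In all cases the largest usable $\nu$ is at least an absolute constant times $\vartheta_*$. Now (11) gives the first term of the bound.

*The exponential term.* Let $B<\infty$, and let every sample equal $\lambda u$, where $u$ is uniform on $\mathcal W$. Then $w^*=u$. Given the coins, the output takes at most $2^{mB}$ values. A ball of radius $t\sqrt d$ has volume at most $(\sqrt{2\pi e}\,t)^d$. For $t=s_02^{-mB/d}/5$, the balls around the possible outputs cover less than half of $\mathcal W$. Hence some $u$ forces excess risk at least
$$\tfrac\lambda2dt^2=\frac{vd}{200\lambda}4^{-mB/d}$$
with probability above $1/2$. Choosing the harder instance proves the strongly convex bound.

*Convex risks.* In the first three constructions, take $\lambda=\sqrt{vd}\,\nu^{1-1/p}/\Delta$ and restrict the domain to $[-s,s]^d$. This cube has diameter $\Delta$, and (11) becomes $\Delta\sqrt{vd}\,\nu^{1-1/p}/32$. In the last construction, take $\lambda=\sqrt{vd}/\Delta$. ∎

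## 5 Conclusions

With enough devices, one short message per device attains the minimax risk of Byzantine-resilient convex learning with heavy-tailed gradients. The Byzantine fraction, the bit budget and the confidence enter through the single sum $\alpha/n+(d/B+\log(1/\zeta))/N$.

Several limits remain. The algorithm is sequential, with up to order $m$ rounds in the one-message regime, and its constants are large. Against an omniscient adversary at moderate confidence, our bounds need not match when $B$ exceeds the range of regime (c). For non-convex risks, each device may speak in every outer step, and we do not claim that this communication cost is optimal.
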